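# The price of truthful data for opinion shaping in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who wants to shape opinions in an unknown social network must learn whom the agents listen to. When being targeted is rewarded, the agents have a reason to distort these data. Borkar and Reiffers-Masson asked how much the planner should pay for them. We study this question for their gossip dynamics when the planner recruits one of $I$ identical agents at unit cost. Misreporting is free, payments are nonnegative and subject to a hard budget, and honesty must be a dominant strategy.

First, we consider networks in which each agent can reach at most $\tau$ agents. The planner explores the network from $q$ launch agents, with $q$ between a large multiple of $\log\tau$ and $I/(3\tau^2)$. We show that securing a fraction $\gamma$ of the optimum, up to a small fixed additive error, costs $\Theta(\tau^{1/L})$, where $2^{-L}<\gamma\le 2^{1-L}$.

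Second, we show that observing every agent does not make the price bounded. Over all networks, any fixed budget guarantees only an $O(1/\log^* I)$ fraction of the optimum. We do not know whether this second bound is tight. Both lower bounds use networks in which each agent listens to at most two agents.

## I. Introduction

Campaigns for energy saving or public transport often rely on word of mouth. A planner pays a well-placed person to adopt a behavior, and imitation spreads it. To find this person, the planner needs data on who imitates whom.

Borkar and Reiffers-Masson [6] give learning schemes that obtain these data from the agents. One watches all communications, and others follow tokens that the agents pass along. The guarantees assume that agents poll and forward according to their true habits. But the outcome determines who is paid, and an agent can lower the apparent influence of her rivals by diverting tokens. The last open problem in [6] is to price the data in an incentive-compatible way.

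We study the simplest version of this problem, in which the planner recruits a single agent and fixes her opinion. This case looks favorable, because the influence of a recruit does not depend on whom she listens to. Nobody can inflate her own score. With honest agents, a logarithmic number of tokens finds a recruit who is optimal up to a small additive error, and no fee is needed. We show that incentives nevertheless impose an unbounded price, and we find its exact order for planners who explore the network locally.

### A. Organization and main results

Section II discusses earlier work and Section III defines the model. Section IV describes a truthful token scheme.

Section V proves that the budget of this scheme is optimal among local schemes, up to a constant factor (Theorems 1 and 2, Corollary 1). Suppose that each agent can reach at most $\tau$ agents, that the number of launch agents is in the range given in the abstract, and that a small additive error is allowed. The price is then a staircase:

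| Fraction of the optimum | $(1/2,1]$ | $(1/4,1/2]$ | $(1/8,1/4]$ | $(2^{-L},2^{1-L}]$ |
|---|---|---|---|---|
| Least budget | $\Theta(\tau)$ | $\Theta(\tau^{1/2})$ | $\Theta(\tau^{1/3})$ | $\Theta(\tau^{1/L})$ |

Section VI removes all restrictions on observation. A different construction shows that no fixed budget secures a fixed fraction of the optimum on all networks (Theorem 3, Corollary 2). Section VII lists what remains open.

## II. Related works

Freezing the opinions of chosen agents in gossip dynamics is studied in [5, 14], with a known network. In [6] the network is unknown, but the agents are not strategic. Mohite and Narahari [11] use payments to elicit influence probabilities, and Zhang, Parasnis and Amin [15] study network interventions based on polling strategic agents. Our question is the least worst-case budget that truthfulness requires.

Our notion of truthfulness comes from impartial selection [1, 9]. When influence is in-degree, one can secure half of the optimum without payments, and this is best possible [8]. Hopcroft and Sheldon [10] proposed hitting probabilities as reputation scores because an agent's own links do not affect her score.

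The closest work is by Babichenko, Dean and Tennenholtz. In [3] they select the first meeting point of two random paths, and obtain constant ratios on trees and on certain forests. Their paths stop at the first repeated vertex, so their measure of influence agrees with ours on acyclic networks. For forests, they place the best ratio between $1/\ln 16$ and $4/5$ [4]. Constant ratios are also known for the number of direct and indirect followers in acyclic networks, when agents can only hide links [16, 17]. To our knowledge, earlier impossibility results for random-walk influence exclude only particular constant ratios, and no tight bound on the budget was known.

We borrow several ideas. Ranking an agent in the network without her own links appears in [4, 16, 17]. Rewarding all potential winners is the idea of [13]. Averaging over deviations from a symmetric network goes back to [1]. The choice of a level in our scheme is a ball-growing argument, as in [2], and the repeated copying in Section VI is in the spirit of partite amalgamation [12].

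## III. Preliminaries and model

The society consists of agents $S=\{1,\dots,I\}$ and a stubborn agent $0$. A *network* $P$ gives each $i\in S$ a *row* $p_i$, which is a probability distribution on $S\cup\{0\}$. All opinions start at $0$. At each step a uniformly chosen $i\in S$ polls an agent drawn from $p_i$ and copies that agent's opinion.

The *walk* is the Markov chain with these rows, absorbed at $0$. Agent $j$ is *reachable* from $i$ if the walk from $i$ visits $j$ with positive probability. The *reach* of $P$ is the largest number of agents of $S$ reachable from one agent, herself included. "Agent $i$ polls $a$ and $b$" means that she polls each with probability $1/2$, where $a=b$ is allowed. A network is *binary* if all its rows have this form.

**Optimization problem:** At cost $1$, the planner may recruit one agent $j$ and freeze her opinion at $1$. Tracing opinions backwards, as in [6, Section IV], shows that the expected average opinion then tends to
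$$
f_j(P)=\Pr(\text{the walk from a uniform agent of } S \text{ visits } j).
$$
Put $f^*(P)=\max_j f_j(P)$. This is the all-or-nothing case of the general model in [6, Section VI], with $M=1$, $w_i\equiv1$ and $\alpha_i(u)=1_{\{u\ge1\}}$.

**Schemes:** A *scheme with budget* $B\ge1$ is a randomized rule that, given the reported network, chooses a recruit $J$ (or nobody) and receipts $y_j$. It must always satisfy
$$
y_j\ge 1_{\{J=j\}},\qquad \sum_j y_j\le B .
$$
The difference $y_j-1_{\{J=j\}}$ is the fee for agent $j$'s data. Write $x_j(P)=E[y_j]$ and $x(A;P)=\sum_{j\in A}x_j(P)$. The *value* is $V(P)=E[f_J(P)]$, counting $0$ when nobody is recruited. The scheme has *guarantee* $(\gamma,\varepsilon)$ on a class of networks if $V(P)\ge\gamma f^*(P)-\varepsilon$ on that class.

**Truthfulness:** Agents maximize their expected receipts and may report any row. Honesty is therefore a dominant strategy exactly when $x_j(P)$ does not depend on $p_j$. We call such schemes *truthful*. This covers schemes that learn from observed polls, since the polls can be simulated from the reported rows.

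**Local schemes:** A scheme is *$q$-local* if it chooses at most $q$ *launch agents*, possibly adaptively, and learns only the names and rows of the agents reachable from them. Examples are monitoring $q$ agents, or sending $q$ tokens as in the stochastic gradient scheme of [6].

We write $\log$ for the logarithm to base $2$ and $\log^{(k)}$ for its $k$-fold iterate, with $\log^{(0)}I=I$. The number $\log^* I$ is the least $k$ with $\log^{(k)}I\le1$.

## IV. A truthful token scheme

Fix integers $L,\tau,q\ge1$ and $\varepsilon\in(0,1)$, and put $C=2(2\tau/\varepsilon)^{1/L}$.

1. Run $q$ independent walks from uniform agents. For each walk, list the first $\tau$ distinct agents of $S$ that it visits, in order. If there are fewer, list them all.
2. Let $N_j$ be the number of lists containing $j$. Cut each of these lists just after $j$, leave the others intact, and let $N_{ij}$ be the number of resulting lists containing $i$. If $N_j>0$, define the *rank*
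$$\rho_j=|\{i: N_{ij}\ge N_j/2\}|.$$
3. Give $j$ the *credit* $c_j=C^{-l}$, where $l\in\{0,\dots,L-1\}$ is least with $\rho_j\le C^{l+1}$. If $N_j=0$ or no such $l$ exists, set $c_j=0$.
4. Let $N^*=\max_jN_j$ and $A_l=\{j:N_j\ge2^{-l}N^*\}$. If $N^*<\varepsilon q/2$, recruit nobody. Otherwise take the least $l\in\{0,\dots,L-1\}$ with $|A_{l+1}|\le C^{l+1}$, and recruit a uniform member of $A_l$.
5. Pay $j$ the fee $c_j-\pi_j$, where $\pi_j$ is her probability of being recruited given the lists.

An agent's credit uses only what the tokens did before meeting her. She can affect who is recruited, but the fee cancels the effect on her expected receipt.

## V. Analysis of the price

### A. Upper bound

**Lemma 1.** The level in step 4 exists, all fees are nonnegative, and $\sum_jc_j\le2LC$.

**Proof.** Suppose $N^*\ge\varepsilon q/2$. Since $\sum_jN_j\le q\tau$, we have $|A_L|\le2^Lq\tau/N^*\le C^L$, so the level $l$ exists. Its minimality, or $|A_0|\ge1$ if $l=0$, gives $|A_l|\ge C^l$.

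If $j\in A_l$ and $N_{ij}\ge N_j/2$, then $i\in A_{l+1}$, because $N_i\ge N_{ij}$. Hence $\rho_j\le C^{l+1}$, and $c_j\ge C^{-l}\ge\pi_j$.

For $i\ne j$, every list containing either agent contributes to $N_{ij}$ or $N_{ji}$. Thus $N_{ij}+N_{ji}\ge\max(N_i,N_j)$, and at least one of the two agents is counted in the rank of the other. Each agent also counts herself. So if $m$ agents have rank at most $r$, then $m(m+1)/2\le mr$, which gives $m<2r$. Therefore
$$\sum_jc_j\le\sum_{l<L}2C^{l+1}C^{-l}=2LC. \qquad\square$$

**Theorem 1.** The scheme is truthful and $q$-local, with budget $1+4L(2\tau/\varepsilon)^{1/L}$. If $q\ge128\varepsilon^{-2}\ln(2q\tau)$, it has guarantee $(2^{1-L},\varepsilon)$ on networks of reach at most $\tau$.

**Proof.** Locality is clear, and Lemma 1 gives the budget. We have $x_j=E[c_j]$. The credit $c_j$ is a function of the lists cut after $j$, whose joint law does not depend on $p_j$. This proves truthfulness.

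If the reach is at most $\tau$, each list contains $j$ with probability $f_j$. Put $\Delta=\max_j|N_j/q-f_j|$. We use two standard inequalities [7], in which $\xi_1,\dots,\xi_q$ are independent uniform signs. Symmetrization gives
$$E\Delta\le\frac2q\,E\max_j\Big|\sum_{k}\xi_k1_{\{j\text{ is on list }k\}}\Big|.$$
Also, $E\max_{a\in\mathcal A}\langle\xi,a\rangle\le\sqrt{2q\ln|\mathcal A|}$ for every finite $\mathcal A\subset[-1,1]^q$. At most $q\tau$ agents occur on the lists, so
$$E\Delta\le\sqrt{8\ln(2q\tau)/q}\le\varepsilon/4 .$$

A recruit satisfies $f_J\ge2^{1-L}N^*/q-\Delta\ge2^{1-L}f^*-2\Delta$. If nobody is recruited, then $f^*\le\varepsilon/2+\Delta$. In both cases the payoff is at least $2^{1-L}f^*-2\Delta-\varepsilon/2$. Take expectations. $\square$

With honest agents, recruiting a maximizer of $N_j$ would give $f^*-\varepsilon$ with budget $1$. The price found below is therefore due to incentives alone.

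### B. Lower bound

Consider a line of agents along which the walk moves left or right. Feed half of the population into each end, and let one agent on the line poll $0$ instead. Her influence is about $1$, and that of the others is about $1/2$. By truthfulness she receives what she would receive on the intact line, which is little for most positions. The planner must then turn to the two remaining segments. We make each segment look like the beginning of one of many identical pieces of a larger line, and repeat.

Fix integers $K\ge2$ and $L,q\ge1$, and assume $I\ge12qK^{2L}$.

**Blocks.** A block has an *entry* and an *end*, and specifies the rows of all its agents except the end. A block of order $0$ is a single agent, who is both entry and end, and is called *full*.

A block of order $l+1$ and *length* $m\in\{1,\dots,K\}$ consists of disjoint full blocks $X_1,\dots,X_m$ of order $l$, called its *pieces*. For $a<m$, the end of $X_a$ polls the entries of $X_{\max(a-1,1)}$ and $X_{a+1}$. The entry of the block is that of $X_1$, and its end is that of $X_m$. It is *full* if $m=K$. A full block of order $l$ has $K^l$ agents.

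**Lemma 2.** The walk from the entry of a block reaches the end almost surely. Up to its first arrival there, it stays in the block and visits every agent of the block.

**Proof.** Use induction on the order. From the entry of $X_a$, the walk visits all of $X_a$ and reaches its end. The successive piece indices form a reflected simple random walk started at $1$. This walk reaches $m$ almost surely and cannot skip an index. $\square$

**The networks.** Choose $s_\sigma\in\{1,\dots,K\}$ for each binary string $\sigma$ of length $|\sigma|<L$. The network $Z(s)$ has disjoint blocks $T_\sigma$ of order $|\sigma|$, one for each string of length at most $L$.

- The single agent of $T_\emptyset$ polls $0$.
- The blocks $T_{\sigma0}$ and $T_{\sigma1}$ have lengths $s_\sigma$ and $K+1-s_\sigma$.
- If $T_{\sigma b}$ has pieces $X_1,\dots,X_m$, its end polls the entries of $X_{\max(m-1,1)}$ and $T_\sigma$.
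- For each $\sigma$ of length $L$, there are $\lfloor I/2^L\rfloor-2K^L$ *followers*, who poll the entry of $T_\sigma$.
- All other agents are *idle* and poll $0$.

The number $g$ of non-followers satisfies $2(2K)^L\le g\le3(2K)^L\le I/(2K)$. The blocks use $1+(K+1)\sum_{l<L}(2K)^l\le(2K)^L$ agents, so at least $(2K)^L$ agents are idle.

From $T_\sigma$, the walk can enter only blocks indexed by prefixes of $\sigma$. The reach is thus at most $1+\sum_{l\le L}K^l\le2K^L$. By Lemma 2, the walk from any follower reaches $T_\emptyset$ almost surely. Consequently
$$
f^*\ge1-\frac1{2K},\qquad f_v\le2^{-|\sigma|}+\frac1{2K}\quad(v\in T_\sigma). \tag{1}
$$
Followers and idle agents have influence $1/I$.

Take any truthful $q$-local scheme with budget $B$, and run it after renaming the agents by a uniformly random permutation. This preserves truthfulness and the budget, and makes expected receipts invariant under isomorphisms of networks. The new value on a network is the average of the old values on its renamed copies. It therefore suffices to bound the value of this symmetrized scheme.

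**Lemma 3.** Let the $s_\sigma$ be independent and uniform. For $|\sigma|=l<L$,
$$
E\,x(T_\sigma;Z(s))\le\frac BK+\frac{2BqK^{2l}}{I}.
$$

**Proof.** *Closing the line.* Define $Z^\sigma(s)$ from $Z(s)$ as follows. If $T_\sigma$ is not full, append pieces made of idle agents until it is, resetting the row of its old end as the definition of a block requires. Call the full block $\overline T$. Let its end poll the entries of the last pieces of $T_{\sigma0}$ and $T_{\sigma1}$.

List the pieces of $T_{\sigma0}$, then $\overline T$, then the pieces of $T_{\sigma1}$ in reverse. This is a line of $K+2$ full blocks of order $l$. Each end polls the entries of the two neighboring blocks, except that an extreme block uses its own entry for the missing neighbor. Only the two extreme entries are polled from outside the line.

Fix all coordinates of $s$ except $s_\sigma$. The $K$ networks $Z^\sigma(s)$ are then isomorphic by maps that preserve positions on the line. The block $\overline T$ has position $s_\sigma+1$. The $K$ choices thus correspond to disjoint sets of agents in one network, and
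$$
E\,x(\overline T;Z^\sigma(s))\le B/K. \tag{2}
$$

*Hiding the change.* Fix $s$ and $v\in T_\sigma$. Let $P$ and $P'$ be $Z(s)$ and $Z^\sigma(s)$ with $v$ polling $0$. Let $D$ be the set of agents of $\overline T$ that are not reachable from its entry in $P'$. Then $|D|\le K^l$.

The rows of $P$ and $P'$ differ only at the appended agents and at the old end of $T_\sigma$, if that end is not $v$. By Lemma 2, these agents all lie in $D$. No agent outside $D$ polls into $D$, because the entry is the only agent of $\overline T$ polled from outside $\overline T$. Hence runs on $P$ and $P'$ with the same renaming and the same random choices coincide unless some launch agent lies in $D$.

Until that happens, no agent of $D$ has been revealed. Nobody polls a follower, so at most $q+g\le I/2$ agents have been revealed. Given their names, any new name belongs to a uniformly random unrevealed agent. Each launch therefore hits $D$ with conditional probability at most $2K^l/I$.

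Receipts lie in $[0,B]$, so truthfulness gives
$$
x_v(Z(s))=x_v(P)\le x_v(P')+\frac{2BqK^l}{I}=x_v(Z^\sigma(s))+\frac{2BqK^l}{I}.
$$
Sum over the at most $K^l$ agents of $T_\sigma$ and apply (2). $\square$

**Theorem 2.** Let $K\ge2$ and $L,q\ge1$ be integers, and let $I\ge12qK^{2L}$. For every truthful $q$-local scheme with budget $B$, there is a binary network $P$ of reach at most $2K^L$ with
$$
f^*(P)\ge1-\frac1{2K},\qquad V(P)\le2^{-L}+\frac{(L+1)B}{K}.
$$

**Proof.** Since $\Pr(J=v)\le x_v$, (1) gives
$$
V(Z(s))\le2^{-L}+\frac1{2K}+\sum_{|\sigma|<L}2^{-|\sigma|}\,x(T_\sigma;Z(s)).
$$
There are $2^l$ strings of length $l$. By Lemma 3, the expectation of the last sum is at most
$$
\frac{LB}K+\frac B6\sum_{l<L}K^{2l-2L}\le\frac{LB}K+\frac B{2K}.
$$
As $B\ge1$, some $s$ and some renaming give the claim. $\square$

The two theorems determine the price.

**Corollary 1.** Fix an integer $L\ge1$, $\gamma\in(2^{-L},2^{1-L}]$ and $0<\varepsilon<\gamma-2^{-L}$. Suppose that
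$$128\varepsilon^{-2}\ln(2q\tau)\le q\le I/(3\tau^2).$$
As $\tau\to\infty$, the least budget of a truthful $q$-local scheme with guarantee $(\gamma,\varepsilon)$ on networks of reach at most $\tau$ is $\Theta(\tau^{1/L})$. The constants depend only on $\gamma$ and $\varepsilon$.

**Proof.** Theorem 1 gives the upper bound. Theorem 2 applies with $K=\lfloor(\tau/2)^{1/L}\rfloor$ and yields
$$(L+1)B\ge K(\gamma-\varepsilon-2^{-L})-\tfrac12. \qquad\square$$

Theorem 2 also applies to a planner who pays no fees. For $\tau\ge4$ and $q\le I/(3\tau^2)$, take $B=1$, $L=\lfloor\sqrt{\log(\tau/2)}\rfloor$ and $K=2^L$. On some network of reach at most $\tau$, the optimum is at least $3/4$ while the value is at most $(L+2)2^{-L}=2^{-(1-o(1))\sqrt{\log\tau}}$.

## VI. A more general observation model

We now let the planner see every reported row. Lemma 3 no longer applies, because the agents behind $v$ are visible. We replace hiding by decoys. Each influential agent will have many rivals who, after changing only their own rows, could stand in exactly her situation. Since the planner also sees the decoys, they need decoys of their own. The following definition makes this recursion terminate.

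A *weighting* on a finite set $U$ assigns to each network $Z$ on $U$ numbers $x_j(Z)\ge0$ with $\sum_jx_j(Z)\le1$, such that $x_j$ does not depend on row $j$.

Fix an integer $R\ge3$. A *$k$-system* consists of:

- a finite set $U$, partitioned into nonempty layers $U_0,\dots,U_r$ with $r\ge1$;
- $k$ distinct *entries*, namely a main entry $e\in U_0$ and $k-1$ side entries in $U_r$;
- a random pair $(Z,t)$, where $Z$ is a binary network on $U$ and $t$ is uniform on $\{0,\dots,r\}$.

Write $U_{<t}$ and $U_{\ge t}$ for the corresponding unions of layers. Let $Q(Z,t)$ be the set of agents of $U_{<t}$ reachable from $e$. Let $H(Z)$ be the set of agents reachable from at least two entries. We require (A)–(D) for every possible $(Z,t)$, together with (E).

**(A)** No agent of $U_{\ge t}$ polls an agent of $U_{<t}$.

**(B)** Almost surely, the walk from $e$ visits all of $Q(Z,t)$, with first visits in an order determined by $(Z,t)$.

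**(C)** Every agent of $U_{\ge t}$ reachable from $e$ is reachable from a side entry.

**(D)** Some agent is visited almost surely from each entry.

**(E)** Every weighting satisfies $E\,x(H(Z);Z)\le(k-1)/R$.

**Lemma 4.** There is a $2$-system with $R$ agents. If there is a $k$-system with $d\ge R$ agents, then there is a $(k+1)$-system with at least $d$ and at most $2^{2d^3}$ agents.

**Proof.** *The initial system.* Take singleton layers $\{u_0\},\dots,\{u_{R-1}\}$, with main entry $u_0$ and side entry $u_{R-1}$. Let $Z^\circ$ be the network in which $u_p$ polls $u_{p-1}$ and $u_{p+1}$, an index out of range being replaced by $p$. Choose $t$ uniformly, and obtain $Z$ by making $u_t$ poll $0$. Properties (A)–(D) are immediate. Also $H(Z)=\{u_t\}$ and $x_{u_t}(Z)=x_{u_t}(Z^\circ)$, which gives (E).

*The new agents.* Now take a $k$-system with $d$ agents. For $1\le a\le r$, let $\Lambda_a$ be the set of pairs $(Z,v)$ such that $(Z,a)$ has positive probability and $v\in Q(Z,a)$. This set is nonempty, since $t$ is uniform and $e\in Q(Z,a)$. There are at most $(d+1)^{2d}$ binary networks on $U$, so $|\Lambda_a|\le d(d+1)^{2d}$. Put
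$$K=Rd^2(d+1)^{2d}.$$

Take the complete ordered $K$-ary tree of height $r$. Number its leaves $0,\dots,r'$ from left to right, where $r'=K^r-1$. Place a separate copy of $U_a$ at each node of height $a$, and let $U'$ be the set of all these agents. Since $3\le R\le d$, we have $K\le2^{2d^2}$. As $r<d$, it follows that $d\le|U'|\le dK^r\le2^{2d^3}$.

The path from the root to leaf $p$ carries one copy of $U$. Write $u^p$ for the copy of $u$ on this path, and put $0^p=0$.

*The new network.* Make the following choices independently. Draw $(Z,t)$ from the given system. Give each internal node a uniformly random *favorite* child. Give each non-root node of height $a$ a uniformly random *label* from $\Lambda_{a+1}$.

The edges to favorite children partition the nodes into *chains*, one ending at each leaf. The *main chain* starts at the root. Its leaf $t'$ is uniform. Assign rows as follows.

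- On the main chain, copy $Z$ by the map $u\mapsto u^{t'}$.
- Consider another chain, with leaf $p$, whose top node has label $(\widetilde Z,\widetilde v)$. Give each of its agents other than $\widetilde v^{\,p}$ her row in $\widetilde Z$, transported by $u\mapsto u^p$. Let $\widetilde v^{\,p}$ poll $e^{p-1}$ and $e^{p+1}$, an index out of range being replaced by $p$.

Call this network $Z'$. The new random pair is $(Z',t')$. Layer $U'_p$ consists of the agents at nodes whose rightmost leaf is $p$. The main entry is $e^0$. The side entries are $e^{r'}$ and the copies of the old side entries at the root, and they all lie in $U'_{r'}$.

*Properties (A)–(D).* A node off the main chain has all its leaves on one side of $t'$. Hence $U'_{<t'}$ consists exactly of the agents on chains with leaves $p<t'$. An agent on a chain with leaf $p\ge t'$ polls only $0$, agents on the path to $p$, or, if $p>t'$, copies of $e$ at adjacent leaves. None of these lies in $U'_{<t'}$. This proves (A).

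Let $p\ne t'$, and apply the old properties (A) and (B) to the label $(\widetilde Z,\widetilde v)$ of its chain. The walk from $e^p$ almost surely reaches $\widetilde v^{\,p}$ without leaving the chain. On the way it visits a fixed set $C_p$, in a fixed order of first visits. It then moves to $e^{p-1}$ or $e^{p+1}$.

The leaf index thus performs a reflected simple random walk until it reaches $t'$. After that, the walk follows the copy of $Z$ from $e^{t'}$. In particular,
$$Q(Z',t')=C_0\cup\dots\cup C_{t'-1},$$
and these sets are first visited in that order. This proves (B). The walks from $e^0$ and $e^{r'}$ both enter the main chain at $e^{t'}$ almost surely. This proves (C), and (D) follows from the old (D).

*Property (E).* Off the main chain, $e^0$ reaches only the sets $C_p$ with $p<t'$, and $e^{r'}$ reaches only those with $p>t'$. The other entries reach nothing off the main chain. By the old (C),
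$$
H(Z')=\{u^{t'}:u\in H(Z)\cup Q(Z,t)\}. \tag{3}
$$

Let $x$ be a weighting on $U'$. Given all favorites and labels, the rows off the main chain are fixed, so $x$ restricts to a weighting on the main copy of $U$. By the old (E), the copy of $H(Z)$ has expected weight at most $(k-1)/R$.

It remains to treat $Q(Z,t)$, which is empty if $t=0$. Fix $(Z,t)$ with $t\ge1$, and fix $v\in Q(Z,t)$. Condition on the favorites at heights above $t$. These determine the node $w$ of height $t$ on the main chain. Condition further on all favorites except that of $w$, and on all labels except those of the children of $w$.

What remains random is the favorite child $c^*$ of $w$ and the vector $\lambda\in\Lambda_t^K$ of its children's labels. These are independent and uniform. Let $p(c)$ be the leaf reached from child $c$ by following favorites.

Define a network $\Phi(\lambda)$ as follows. Build all $K$ chains that start at children of $w$ by the rule for non-main chains, using the labels $\lambda$. Give the agents at $w$ and its ancestors their rows from $Z$. Leave all other chains as they are. By (A), the rows at $w$ and its ancestors refer to no node below $w$. Hence $\Phi$ does not depend on $c^*$.

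If $\lambda_{c^*}$ is replaced by $(Z,v)$, then $\Phi(\lambda)$ differs from $Z'$ only in the row of $v^{p(c^*)}=v^{t'}$. Her weight is therefore the same in both networks. Under our conditioning,
$$
\begin{aligned}
E\,x_{v^{t'}}(Z')
&=\frac1K\sum_{c}E\big[x_{v^{p(c)}}(\Phi(\lambda))\,\big|\,\lambda_c=(Z,v)\big]\\
&\le\frac{|\Lambda_t|}{K}\,E\sum_c x_{v^{p(c)}}(\Phi(\lambda))
\le\frac{|\Lambda_t|}K\le\frac1{Rd}.
\end{aligned}
$$
Here the agents $v^{p(c)}$ are distinct, because $v\in U_{<t}$. Summing over the at most $d$ choices of $v$ adds at most $1/R$. By (3), the expected weight of $H(Z')$ is at most $k/R$. $\square$

**Theorem 3.** Let $k\ge2$ and $R\ge\max(k,3)$ be integers, and suppose $\log^{(k-2)}I\ge7R^3$. For every truthful scheme with budget $B$, there is a binary network $P$ with
$$
f^*(P)\ge1-\frac1R,\qquad V(P)\le\frac1k+\frac{kB}R .
$$

**Proof.** Lemma 4 gives systems of sizes $d_2=R\le d_3\le\cdots$ with $7d_{a+1}^3\le2^{7d_a^3}$. Take the $k$-system and put $d=d_k$. The hypothesis implies $I\ge7d^3$, so $(d+k)/I\le1/R$.

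Add $\lfloor(I-d)/k\rfloor$ followers polling each entry, and let any remaining agents poll $0$. By (D), $f^*\ge1-(d+k)/I\ge1-1/R$.

An agent outside $H(Z)$ is reachable from at most one group of followers. Her influence is therefore at most $1/k+d/I\le1/k+1/R$.

The expected receipts on $U$, divided by $B$, form a weighting. By (E), for some $Z$ the scheme recruits from $H(Z)$ with probability at most $(k-1)B/R$. Adding the two bounds and using $B\ge1$ completes the proof. $\square$

**Corollary 2.** Consider truthful schemes with unrestricted observation, as $I\to\infty$.

1. For fixed $k\ge2$ and $\gamma-\varepsilon>1/k$, guarantee $(\gamma,\varepsilon)$ on all networks requires $B=\Omega\big((\log^{(k-2)}I)^{1/3}\big)$.
2. For fixed $B$, every scheme has a network with $f^*=1-o(1)$ and $V=O(1/\log^*I)$.

**Proof.** For the first claim, take the largest $R$ allowed by Theorem 3. For the second, take $k=\lfloor\frac12\log^*I\rfloor$ and $R=k^2\lceil B\rceil$. Then $\log^{(k-2)}I$ exceeds a tower of $k$ twos, which exceeds $7R^3$ for large $I$. Theorem 3 gives $V\le2/k$. $\square$

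The auxiliary networks in both lower bounds contain walks that are never absorbed. This is inessential. If a scheme accepts only networks in which every walk is absorbed, apply the proofs to the scheme that first mixes each row with a small probability of polling $0$. Mixing can only lower each $f_j$, and on our finitely many networks it changes $f^*$ by an arbitrarily small amount.

## VII. Further directions

*The price under full observation:* The bounds of Section VI are far from our upper bound. With exact probabilities in place of counts, $C=I^{1/L}$, and no threshold on $N^*$, the scheme of Section IV has guarantee $(2^{1-L},0)$ with budget $1+2LI^{1/L}$. We do not know whether full observation permits a constant ratio at a price of $I^{o(1)}$.

*Several recruits:* Repeating the scheme greedily need not be truthful. An agent can affect the first recruit, and hence her own marginal influence in the next round. The exact price for several recruits is left open.

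*Weaker incentive requirements:* Our lower bounds use free misreports and dominant strategies. A cost of lying, audits of the reported links, or a prior on the network could lower the price.
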